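# Cubes or Fifth Powers? On the Exact Stepsize Condition of $K$-step Averaging for Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou and Cong argued that $K$-step averaging SGD (K-AVG, or local SGD) with many learners needs summable cubes of the stepsizes in place of summable squares. We ask whether the cube is the right power, and we find the exact condition for almost sure convergence on smooth nonconvex objectives. If only the noise variance is bounded, the cube is right. If the sample losses are also smooth, fifth powers are necessary and sufficient, with no assumption on third derivatives. If the noise is additive, $K=2$ needs no such condition, while every $K\ge3$ needs fifth powers. The dependence on growing batch sizes is also exact. When the condition fails, K-AVG can drive a coercive loss to $+\infty$, although all learners sample the same distribution and synchronous SGD converges with the same schedule.

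## 1 Introduction

A stochastic gradient method must take steps long enough to reach a solution and short enough to average out the noise. Since Robbins and Monro (1951), the usual compromise has been $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$. For a smooth objective that is bounded below, the loss then converges and the gradient tends to zero almost surely (Bertsekas and Tsitsiklis, 2000; Li and Milzarek, 2022).

In K-AVG, each of $P$ learners takes $K$ steps with mini-batches of size $B_n$, and the results are averaged. Zhou and Cong (2018, Theorem 3.2) analyze it under the conditions

$$
\sum_n\gamma_n=\infty,\qquad \sum_n\frac{K\gamma_n^2}{PB_n}<\infty,\qquad \sum_n\gamma_n^3<\infty .
$$

They conclude that K-AVG admits larger stepsizes, since adding learners takes care of the squares and leaves only the cubes. Their theorem concerns a weighted average of squared gradient norms, which by their own bound tends to zero as soon as $\gamma_n\to0$ and $\sum\gamma_n=\infty$. The other series matter when one asks about the iterates themselves. This suggests a question: *if the number of learners grows so that the second condition holds, what is the correct third condition?*

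The third series comes from the bias of local steps. Later nonconvex analyses control this bias through its size (Yu et al., 2019; Koloskova et al., 2020), and a gradient bias of size $b_n$ leads to the series $\sum\gamma_nb_n^2$. Glasgow et al. (2022) determined the size sharply. It is of order $\gamma$, already for $K=2$ and additive Gaussian noise, and of order $\gamma^2$ under third-order smoothness. So this route cannot go beyond cubes without a further derivative. Mangold et al. (2025) expand the bias for strongly convex objectives. We know of no earlier necessary condition of this kind for K-AVG.

We show that the size of the bias does not decide convergence, because most of the bias can be the gradient of a small perturbation of the loss. For monotone schedules, the series that must converge is the following.

| Noise | $K=1$ | $K=2$ | $K\ge3$ |
|---|---|---|---|
| general (bounded variance) | none | $\sum\gamma_n^3/B_n$ | $\sum\gamma_n^3/B_n$ |
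| Lipschitz (smooth sample losses) | none | $\sum\gamma_n^5/B_n^2$ | $\sum\gamma_n^5/B_n$ |
| additive | none | none | $\sum\gamma_n^5/B_n$ |

Sufficiency in the first row and first column follows from standard arguments. Our contribution is sufficiency in the other four cells and necessity of every series in the table.

Several ideas in the proofs have precedents. Kleinberg et al. (2018) view SGD as descent on a loss smoothed by its own noise. Charles and Konečný (2021) and Charles and Rush (2022) study surrogate losses for federated averaging, and the latter exhibit cycling for clients with different losses. Our potential for $K=2$ is modeled on the forward–backward envelope of Patrinos and Bemporad (2013). Our counterexamples are Brownian motors in the sense of Reimann (2002). Rotating noise is known to move SGD along a manifold of minimizers (Damian et al., 2021; the "$k$-phase motor" of Li, Wang and Arora, 2022), and Gu et al. (2023) derive the drift of local SGD along such manifolds. Two of our three motors use rotating noise. The third runs on additive noise, through an effect of higher order.

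Section 2 gives the assumptions, Section 3 the results, and Section 4 a conclusion. The proofs of the theorems are in Section 5.

## 2 Preliminaries and notations

We write $\|\cdot\|$ for the Euclidean norm, $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$, and $\mathbb E_n$ for expectation given the history before round $n$. The parameters are:

- $K$, the number of local steps per round, which is fixed;
- $\gamma_n$, $B_n$, $P_n$, the deterministic stepsize, batch size and number of learners in round $n$;
- $r_n=\gamma_n/\sqrt{B_n}$, the size of the noise in one local step;
- $\nu_n=\gamma_n^2/(P_nB_n)$, the order of the variance left after averaging.

We drop the index when considering one round. The goal is to minimize $F:\mathbb R^d\to\mathbb R$.

**Assumption 1.** $\nabla F$ is $L$-Lipschitz.

**Assumption 2.** $F\ge F^*$ on $\mathbb R^d$.

**Assumption 3.** The stochastic gradient is $\nabla F(w;\xi)=\nabla F(w)+e(w;\xi)$, where $e$ is measurable and $\mathbb E\,e(w;\xi)=0$.

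**Assumption 4.** $\mathbb E\|e(w;\xi)\|^2\le M$ for all $w$.

A *problem* consists of such an objective, such a noise and an initial point. With no further assumption we call the noise *general*. We call it *Lipschitz* if

$$
\mathbb E\|e(w;\xi)-e(w';\xi)\|^2\le H^2\|w-w'\|^2\quad\text{for all }w,w'.
$$

This holds whenever the sample losses have uniformly Lipschitz gradients. The noise is *additive* if $H=0$. To each class and each $K$ we attach a quantity $\varepsilon$:

| $\varepsilon$ | $K=1$ | $K=2$ | $K\ge3$ |
|---|---|---|---|
| general | $0$ | $r$ | $r$ |
| Lipschitz | $0$ | $r^2$ | $\gamma r$ |
| additive | $0$ | $0$ | $\gamma r$ |

The series in the introduction are $\sum\gamma_n\varepsilon_n^2$.

A *schedule* is a nonincreasing positive sequence $\gamma_n\to0$ with $\sum\gamma_n=\infty$, together with nondecreasing batch sizes $B_n$. Then $r_n$ and $\varepsilon_n$ are nonincreasing too.

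## 3 Main results

The algorithm is as follows.

> **Algorithm 1 (K-AVG).** In round $n=1,2,\dots$, each learner $j=1,\dots,P_n$ sets $w^j_0=\widetilde w_n$ and computes, with fresh i.i.d. samples,
> $$w^j_{k+1}=w^j_k-\frac{\gamma_n}{B_n}\sum_{s=1}^{B_n}\nabla F(w^j_k;\xi^j_{k,s}),\qquad k=0,\dots,K-1.$$
> Then $\widetilde w_{n+1}=P_n^{-1}\sum_jw^j_K$.

We say that K-AVG *converges* if, almost surely, $F(\widetilde w_n)$ has a finite limit and $\nabla F(\widetilde w_n)\to0$. For a learner started at $w_0=w$, put

$$
D(w)=\sum_{k=0}^{K-1}\mathbb E\nabla F(w_k).
$$

The mean displacement in one round is $-\gamma D(w)$.

### 3.1 Convergence of K-AVG

We first determine how fast K-AVG can increase the loss when its parameters are fixed.

**Theorem 3.1 (Fixed stepsize, batch size and number of learners).** *Fix $K$ and a noise class.*

*(a) There are $C,\gamma_0>0$, depending only on $d,K,L,M,H$, such that for $\gamma\le\gamma_0$ and all $B,P,N$,*

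$$
\mathbb EF(\widetilde w_{N+1})-F^*+\gamma\sum_{n=1}^N\mathbb E\|D(\widetilde w_n)\|^2\le C\Big[F(\widetilde w_1)-F^*+1+N(\nu+\gamma\varepsilon^2)\Big].
$$

*(b) Suppose $\varepsilon\neq0$. There are $c,\gamma_0>0$, depending only on $K$, such that whenever $\gamma\le\gamma_0$ and $\nu\le c\gamma\varepsilon^2$, some problem in the class has a coercive objective and*

$$
\mathbb EF(\widetilde w_{N+1})-F(\widetilde w_1)\ge cN\gamma\varepsilon^2-1\quad\text{for all }N.
$$

*The dimension and the constants of this problem depend only on $K$.*

Part (a) bounds $D$, and not $\nabla F$. With smooth sample losses, the bias may still leave a gradient of order $\gamma$ at the point where the iterate settles. However, the force that can keep the iterate moving is only of order $\gamma^2$. With diminishing stepsizes the first effect vanishes, and only the second accumulates.

**Theorem 3.2 (Diminishing stepsize and growing batch size).** *Fix $K$, a noise class and a schedule. If*

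$$
\sum_n\nu_n<\infty\qquad\text{and}\qquad\sum_n\gamma_n\varepsilon_n^2<\infty,
$$

*then K-AVG converges on every problem in the class.*

### 3.2 K-AVG allows no larger stepsizes

**Theorem 3.3 (Divergence).** *Consider one of the following cases:*

1. *$K\ge2$ and $\varepsilon=r$;*
2. *$K\ge2$ and $\varepsilon=r^2$;*
3. *$K\ge3$ and $\varepsilon=\gamma r$.*

*Let the schedule satisfy $\sum\gamma_n\varepsilon_n^2=\infty$. Let $P_n$ satisfy $\sum\nu_n<\infty$ and $\nu_n=o(\gamma_n\varepsilon_n^2)$. For every $\delta>0$ there is a problem with coercive $F$ on which, with probability at least $1-\delta$,*

$$
F(\widetilde w_n)\to+\infty\qquad\text{and}\qquad\limsup_n\|\nabla F(\widetilde w_n)\|>0 .
$$

*In case 2 the noise is Lipschitz and comes from $C^\infty$ sample losses, each with bounded derivatives of every order at least two. In case 3 the noise is additive and Gaussian.*

By case 2, at a fixed batch size no further smoothness of the sample losses raises the exponent above five.

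**Corollary 3.1.** *Fix $K$, a noise class and a schedule. The following are equivalent:*

*(i) K-AVG converges on every problem in the class, for every sequence $P_n$ with $\sum\nu_n<\infty$;*

*(ii) $\sum\gamma_n\varepsilon_n^2<\infty$.*

*Proof.* Theorem 3.2 shows that (ii) implies (i). If (ii) fails, Theorem 3.3 applies to every sufficiently fast growing $P_n$. ∎

For power laws the equivalence holds for each $P_n$ separately. Let $\gamma_n=\gamma_1n^{-a}$, $B_n=\lceil n^b\rceil$ and $P_n=\lceil n^p\rceil$, with $0<a\le1$, $b,p\ge0$ and $2a+b+p>1$. If (ii) fails, then $\nu_n=o(1/n)=o(\gamma_n\varepsilon_n^2)$. Hence the exact conditions for $\varepsilon=r$, $r^2$ and $\gamma r$ are, respectively,

$$
3a+b>1,\qquad 5a+2b>1,\qquad 5a+b>1 .
$$

### 3.3 Scalability in the number of learners

If $P_n$ is bounded, the first series in Theorem 3.2 dominates the second. For finite $P$, the two terms in Theorem 3.1(a) balance at $P^*=\gamma/(B\varepsilon^2)$. By part (b), once $P$ exceeds a constant multiple of $P^*$, the worst-case long-run increase of the loss per round is $\Theta(\gamma\varepsilon^2)$, and more learners do not reduce it.

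For general noise, $P^*=\gamma^{-1}$. For smooth sample losses, $P^*=\gamma^{-3}$ when $K\ge3$ and $P^*=B\gamma^{-3}$ when $K=2$.

### 3.4 Two local steps can be safe when three are not

**Corollary 3.2.** *Let $\gamma_n=n^{-1/5}$, $B_n=1$ and $P_n=n$. There is a coercive problem with additive Gaussian noise on which K-AVG converges for $K=1$ and $K=2$, while for $K=3$ the loss tends to $+\infty$ with probability at least $0.99$.*

*Proof.* Here $\nu_n=n^{-7/5}$ and $\gamma_n^5=1/n$. Take the problem from case 3 of Theorem 3.3 with $K=3$, and apply Theorem 3.2 to it with $K\le2$. ∎

The reason is structural. With additive noise and $K=2$, the mean of a round is a gradient step on $F$ followed by a gradient step on a smoothed copy of $F$. Such an alternation has an exact Lyapunov function. With $K=3$, a learner evaluates gradients at two noisy points, and the oriented area spanned by these gradients can have a nonzero mean. Our third motor turns this area into motion, much as a swimmer at low Reynolds number advances by a stroke that encloses area (Purcell, 1977).

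## 4 Conclusion

The cubic condition of Zhou and Cong, once divided by the batch size, is exact under their assumptions. For smooth sample losses it can be replaced by a condition on fifth powers, and that condition is exact too.

Our results concern fixed $K$ and monotone schedules, and we have not tracked how the constants depend on $K$ or $d$. The counterexamples depend on the schedule. The one for general noise uses an unbiased oracle that is not the gradient of a sample loss. We leave open the behavior for an individual sequence $P_n$ when $\sum\nu_n<\infty=\sum\gamma_n\varepsilon_n^2$ but $\nu_n/(\gamma_n\varepsilon_n^2)$ does not tend to zero.

## 5 Proofs

We use the following theorem of Robbins and Siegmund (1971). Let $W_n,\alpha_n\ge0$ be adapted and satisfy $\mathbb E_nW_{n+1}\le(1+\delta_n)W_n-\alpha_n+\beta_n$, where $\delta_n,\beta_n\ge0$ are deterministic and summable. Then almost surely $W_n$ has a finite limit and $\sum\alpha_n<\infty$.

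### 5.1 Proof of Theorem 3.1(a)

In Sections 5.1 and 5.2, $C$ denotes constants depending only on $d,K,L,M,H$, and $\gamma\le\gamma_0\le1$ is small. Note that $r\le\gamma$. We add a constant to $F$ so that $F^*=1$. Then $F\ge1$ and $\|\nabla F\|^2\le2LF$.

Consider one learner started at $w$, and put $g=\nabla F(w)$. Its steps are

$$
w_{k+1}=w_k-\gamma\nabla F(w_k)+\eta_k(w_k),\qquad \eta_k(\cdot)=-\frac\gamma B\sum_{s=1}^Be(\cdot\,;\xi_{k,s}).
$$

Since $\|\eta_k(w_k)\|_{L^2}\le\sqrt M\,r$, induction on $k\le K$ gives the first bound below. The other two follow in turn.

$$
\|w_k-w\|_{L^2}\le C(\gamma\|g\|+r),\quad \|D(w)-Kg\|\le C(\gamma\|g\|+r),\quad \|g\|\le C(\|D(w)\|+r). \tag{5.1}
$$

The same induction shows that $w_K$ is within $Cr$, in $L^2$, of the noiseless trajectory. The learners are conditionally independent, so

$$
\widetilde w_{n+1}=\widetilde w_n-\gamma_nD_n(\widetilde w_n)+\zeta_n,\qquad \mathbb E_n\zeta_n=0,\qquad\mathbb E_n\|\zeta_n\|^2\le C\nu_n. \tag{5.2}
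$$

**Lemma 5.1 (Approximate potential).** *There are continuous functions $V=V_{\gamma,B}$ such that, for all $w,h$:*

*(i) $|V(w+h)-V(w)-\langle D(w),h\rangle|\le C(\gamma^2\|D(w)\|^2+\varepsilon^2+\|h\|^2)$;*

*(ii) $|V-KF|\le C\gamma F$;*

*(iii) $|V_{\gamma',B'}-V_{\gamma,B}|\le C(\gamma-\gamma'+r-r')F$ if $\gamma'\le\gamma$ and $B'\ge B$, where $r'=\gamma'/\sqrt{B'}$.*

*Proof.* For $K=1$ take $V=F$. For general noise take $V=KF$ and use (5.1). It remains to treat Lipschitz noise, including $H=0$, with $K\ge2$.

Let $\Sigma_k(w)=\sum_{j<k}\eta_j(w)$ be the accumulated noise, evaluated at the starting point. It is centered, and

$$
\|\Sigma_k(w)\|_{L^2}\le Cr,\qquad \|\Sigma_k(w+h)-\Sigma_k(w)\|_{L^2}\le CHr\|h\|.
$$

For any $z,z'$, a first-order expansion at $z+\Sigma_k(w)$ gives

$$
\begin{aligned}
&\big|\mathbb EF(z'+\Sigma_k(w+h))-\mathbb EF(z+\Sigma_k(w))-\langle\mathbb E\nabla F(z+\Sigma_k(w)),z'-z\rangle\big|\\
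&\qquad\le C\big(Hr^2\|h\|+\|h\|^2+\|z'-z\|^2\big).
\end{aligned}\tag{5.3}
$$

Indeed, the last two terms bound the Taylor remainder. By centering, the omitted linear term equals

$$
\mathbb E\big\langle\nabla F(z+\Sigma_k(w))-\nabla F(z),\ \Sigma_k(w+h)-\Sigma_k(w)\big\rangle,
$$

whose absolute value is at most $CHr^2\|h\|$.

*Proof of (i) for $K\ge3$.* Put $V(w)=\sum_{k<K}\mathbb EF(w+\Sigma_k(w))$. We have

$$
w_k-w-\Sigma_k(w)=-\gamma\sum_{j<k}\nabla F(w_j)+\sum_{j<k}\big(\eta_j(w_j)-\eta_j(w)\big).
$$

As $\eta_j$ is independent of $w_j$, we have $\|\eta_j(w_j)-\eta_j(w)\|_{L^2}\le Hr\|w_j-w\|_{L^2}$. By (5.1), the right side therefore has $L^2$ norm at most $C\gamma(\|D(w)\|+r)$. Hence

$$
\Big\|D(w)-\sum_{k<K}\mathbb E\nabla F(w+\Sigma_k(w))\Big\|\le C(\gamma\|D(w)\|+\gamma r).
$$

Now (i) follows from (5.3) with $z=w$ and $z'=w+h$, using $r^2\le\gamma r=\varepsilon$ and Young's inequality.

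*Proof of (i) for $K=2$.* Put $z=w-\gamma g$, so that $D(w)=g+\mathbb E\nabla F(z+\Sigma_1(w))$ exactly. Define

$$
V(w)=F(w)-\frac\gamma2\|g\|^2+\mathbb EF(z+\Sigma_1(w)).
$$

Let $\Delta=\nabla F(w+h)-g$. Then $\|\Delta\|\le L\|h\|$, and replacing $w$ by $w+h$ moves $z$ by $h-\gamma\Delta$. By (5.3), up to an error of at most $C(Hr^2\|h\|+\|h\|^2)$, the increment $V(w+h)-V(w)$ equals

$$
\langle g,h\rangle-\gamma\langle g,\Delta\rangle+\langle D(w)-g,h-\gamma\Delta\rangle=\langle D(w),h\rangle-\gamma\langle D(w),\Delta\rangle .
$$

This gives (i) with $\varepsilon=r^2$, and with $\varepsilon=0$ when $H=0$.

*Proof of (ii).* Centering gives $|\mathbb EF(z+\Sigma_k(w))-F(z)|\le Cr^2$ for every $z$. Hence $|V-KF|\le C(r^2+\gamma\|g\|^2)\le C\gamma F$.

*Proof of (iii).* Write $\Sigma_k(w)=\gamma T_B$, where $T_B$ is the mean of the first $B$ terms of an i.i.d. centered sequence with variance $\mu\le KM$. By exchangeability, $\mathbb E[T_B\mid T_{B'}]=T_{B'}$. Expanding at $z+\gamma T_{B'}$ gives

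$$
|\mathbb EF(z+\gamma T_B)-\mathbb EF(z+\gamma T_{B'})|\le\tfrac12L\mu\gamma^2(1/B-1/B').
$$

Centering also gives $|\frac{d}{dt}\mathbb EF(z+tT_{B'})|\le L\mu t/B'$. Integrating from $\gamma'$ to $\gamma$ and adding, we obtain

$$
|\mathbb EF(z+\gamma T_B)-\mathbb EF(z+\gamma'T_{B'})|\le\tfrac12L\mu(r^2-r'^2).
$$

This settles $K\ge3$. For $K=2$, the point $z$ also moves by $(\gamma-\gamma')g$, and the term $\frac\gamma2\|g\|^2$ changes. Together these add at most $C(\gamma-\gamma')(1+\|g\|^2)\le C(\gamma-\gamma')F$. ∎

The function $V$ need not be differentiable, so we smooth it. Fix an even smooth probability density $\varphi$ supported in the unit ball. Let $\varphi_\rho$ be its rescaling to radius $\rho$, and let $\varphi_0$ be the unit mass at $0$. Since $|F*\varphi_\rho-F|\le L\rho^2/2$, part (ii) gives

$$
|V*\varphi_\rho-KF|\le C(\gamma+\rho^2)F\qquad(\rho\le2). \tag{5.4}
$$

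Fix $w$, write $D=D(w)$, and let $R(h)=V(w+h)-V(w)-\langle D,h\rangle$ and $R_\rho=R*\varphi_\rho$. For every $\rho\ge\varepsilon$, part (i) gives

$$
(V*\varphi_\rho)(w+h)=V(w)+\langle D,h\rangle+R_\rho(h),\qquad|R_\rho(h)|\le C(\gamma^2\|D\|^2+\rho^2+\|h\|^2). \tag{5.5}
$$

Now let $\rho\in[\varepsilon,2\varepsilon]$ and $U=V*\varphi_\rho$. We claim that some vector $p$ with $\|p\|\le C\varepsilon$ satisfies

$$
R_\rho(h)-R_\rho(0)\le\langle p,h\rangle+C(\gamma^2\|D\|^2+\|h\|^2)\quad\text{for all }h.
$$

If $\gamma\|D\|\ge\varepsilon$, take $p=0$ and use (5.5). Otherwise $|R|\le C\rho^2$ on the ball of radius $2\rho$. Differentiating the kernel gives $\|\nabla R_\rho\|\le C\rho$ and $\|\nabla^2R_\rho\|\le C$ on the ball of radius $\rho$. Take $p=\nabla R_\rho(0)$. The claim follows from Taylor's formula when $\|h\|\le\rho$, and from (5.5) when $\|h\|>\rho$.

Apply the claim with $w=\widetilde w_n$ and $h=-\gamma D+\zeta_n$. By (5.2) and Young's inequality, for small $\gamma$,

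$$
\mathbb E_nU(\widetilde w_{n+1})\le U(\widetilde w_n)-\tfrac34\gamma\|D(\widetilde w_n)\|^2+C(\gamma\varepsilon^2+\nu). \tag{5.6}
$$

Summing over $n$ and using (5.4) proves Theorem 3.1(a). ∎

### 5.2 Proof of Theorem 3.2

It suffices to consider large $n$. Write $V_n=V_{\gamma_n,B_n}$ and $D_n=D_n(\widetilde w_n)$. Let $\rho_n$ be the power of two in $[\varepsilon_n,2\varepsilon_n)$, or $0$ if $\varepsilon_n=0$. Put

$$
U_n=V_n*\varphi_{\rho_n},\qquad W_n=(V_n*\varphi_{\rho_{n-1}})(\widetilde w_n)\ge0 .
$$

If $\rho_n\ne\rho_{n-1}$, then $\rho_{n-1}^2\le2(\rho_{n-1}^2-\rho_n^2)$. So (5.5) with $h=0$ gives, in all cases,

$$
U_n(\widetilde w_n)\le W_n+C(\gamma_n^2\|D_n\|^2+\rho_{n-1}^2-\rho_n^2).
$$

By Lemma 5.1(ii) and (iii), $V_{n+1}\le(1+\delta_n)V_n$ everywhere, where $\delta_n=C(\gamma_n-\gamma_{n+1}+r_n-r_{n+1})$ is summable. Hence $W_{n+1}\le(1+\delta_n)U_n(\widetilde w_{n+1})$. With (5.6),

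$$
\mathbb E_nW_{n+1}\le(1+\delta_n)W_n-\tfrac12\gamma_n\|D_n\|^2+C(\gamma_n\varepsilon_n^2+\nu_n+\rho_{n-1}^2-\rho_n^2).
$$

By the Robbins–Siegmund theorem, almost surely $W_n$ converges and $t_n:=\sum_{j\ge n}\gamma_j\|D_j\|^2\to0$. By (5.4), $F(\widetilde w_n)$ converges. The martingale $\sum\zeta_n$ is bounded in $L^2$, so it converges almost surely too.

Let $n'$ be the first index with $\sum_{j=n}^{n'}\gamma_j\ge1$. By (5.2) and the Cauchy–Schwarz inequality,

$$
\max_{n\le j\le n'}\|\widetilde w_j-\widetilde w_n\|\le\sqrt{t_n}+\sup_{m\ge n}\Big\|\sum_{j=n}^m\zeta_j\Big\|\to0 .
$$

Some $j\in[n,n']$ has $\|D_j\|^2\le t_n$, and then $\|\nabla F(\widetilde w_j)\|\le C(\sqrt{t_n}+r_n)$ by (5.1). Assumption 1 now gives $\nabla F(\widetilde w_n)\to0$. ∎

### 5.3 Three motors

From here on, $C$ depends only on $K$. Write $w=(x,q)\in\mathbb R\times\mathbb R^{d-1}$, call $\{q=0\}$ the *axis*, and let $\mathsf R(x,q)=(x,-q)$. Our examples have the form

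$$
F_u(w)=u(x)+\tfrac12\|q\|^2+\kappa G(w),\qquad e(w;\xi)=-\xi\,\sigma(w),\qquad\xi\sim\mathcal N(0,1),
$$

where $0<\kappa\le1$. For now the vector field $\sigma$ may depend on $r$. For every batch size, a learner follows

$$
w_{k+1}=w_k-\gamma\nabla F_u(w_k)+rZ_{k+1}\sigma(w_k),
$$

with independent standard normal $Z_k$. Let $w_k^0=(x_k^0,q_k^0)$ denote the trajectory with $u=0$ started at $w_0=(x,0)$.

We call $(G,\sigma)$ a *motor for* $\varepsilon$ if the following hold.

- **(M1)** $\nabla G$ is Lipschitz, $G$ and $\nabla G$ vanish on the axis, and $G\circ\mathsf R=G$.
- **(M2)** $\|\sigma\|\le C$, the field $r\sigma$ is $C$-Lipschitz for $r\le1$, and $\sigma\circ\mathsf R=-\mathsf R\sigma$.
- **(M3)** For each $\kappa$ there are $c,\gamma_0>0$ such that, for $\gamma\le\gamma_0$ and all $B$ and $x$,
$$\mathbb Ex_K^0-x\ge c\gamma\varepsilon,\qquad\max_{k\le K}\mathbb E|x^0_k-x|\le C\varepsilon .$$

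**Lemma 5.2.** *A motor exists in each of the three cases of Theorem 3.3. In case 2, $\sigma$ is the gradient of a fixed function, and $G$ and $\sigma$ have bounded derivatives of all orders. In case 3, $\sigma$ is a fixed constant vector.*

*Proof.* Put

$$
S_k=Z_1+\dots+Z_k,\quad y_k=rS_k,\quad Z^*=1+\sum_{k\le K}|Z_k|,\quad\hat w_k=w_0+y_k\sigma(w_0).
$$

By (M1), $\|\nabla F_0(w)\|\le C\|q\|$, so $\|w_k^0-w_0\|\le CrZ^*$ by induction. In each construction we will have

$$
\|\sigma(w_k^0)-\sigma(w_0)\|\le C\gamma Z^*. \tag{5.7}
$$

Writing $G_x=\partial_xG$ and summing the steps, we then obtain

$$
\|w_k^0-\hat w_k\|\le C\gamma r(Z^*)^2,\qquad\mathbb Ex_K^0-x=-\gamma\kappa\sum_{k=1}^{K-1}\mathbb EG_x(w_k^0). \tag{5.8}
$$

We identify $\mathbb C$ with $\mathbb R^2$, with inner product $\operatorname{Re}(\bar vv')$. Fix a smooth function $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,2]$ and $0$ on $[3,\infty)$.

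**Case 2: $\varepsilon=r^2$.** Let $q=(y,v)\in\mathbb R\times\mathbb C$ and

$$
G=\operatorname{Im}(\bar ve^{ix})\sin(y)\,\chi(|v|),\qquad\sigma=\nabla\big[y-\operatorname{Re}(\bar ve^{ix})\chi(|v|)\big].
$$

The function $G$ is even in $q$ and the bracket is odd in $q$, so (M1) and (M2) hold. Since $\sigma$ is Lipschitz and $r\le\gamma$, (5.7) holds.

Here $\hat w_k=(x,y_k,-e^{ix}y_k)$, and

$$
-G_x(\hat w_k)=y_k\sin(y_k)\chi(|y_k|)\ge0 .
$$

Its mean is at least $cr^2$ for $r\le1$ and $k\ge1$. Since $\|\nabla G_x\|\le C\|q\|$, (5.8) gives $\mathbb E|G_x(w_k^0)-G_x(\hat w_k)|\le C\gamma r^2$. This proves the first part of (M3). The second holds because $|G_x|\le C\|q\|^2$ and the $x$-component of $\sigma$ is at most $C\|q\|$ in absolute value.

**A function for cases 1 and 3.** These cases need structure at every scale. Fix a smooth function $\psi$ with values in $[0,1]$, not identically zero and compactly supported in $(1,2)$. Put

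$$
a(y)=\operatorname{sgn}(y)\,\psi(|y|)\,e^{-i|y|}.
$$

Let $q=(y,v)\in\mathbb R\times\mathbb C^J$, where $J$ will be chosen large in terms of $K$. For $m\in\mathbb Z$, let $v_m$ and $\mathbf e_m$ be the coordinate and the basis vector of $\mathbb C^J$ with index $m \bmod J$. Define

$$
G(x,y,v)=\sum_{m\in\mathbb Z}2^m\operatorname{Re}\Big(\bar v_m\,e^{ix/2^m}a(y/2^m)\Big)\chi(|v_m|/2^m).
$$

The $m$-th term is $4^m$ times a fixed smooth function with bounded derivatives, evaluated at $(x,y,v_m)/2^m$. It is supported in the shell $2^m<|y|<2^{m+1}$, and these shells are disjoint. Hence, with $C$ independent of $J$,

$$
\|\nabla^jG\|\le C|y|^{2-j}\qquad(y\ne0,\ 0\le j\le3). \tag{5.9}
$$

So $G$ is $C^1$, and its gradient is Lipschitz and vanishes on $\{y=0\}$. As $a$ is odd, (M1) holds. Let $m_0$ satisfy $2^{m_0}\le r<2^{m_0+1}$, and put $I_J=[2^{1-J},2^{J-1}]$.

**Case 1: $\varepsilon=r$.** Take $\sigma=(0,1,-e^{ix/2^{m_0}}\mathbf e_{m_0})$, which satisfies (M2). There is no noise in $x$, so $|x_k^0-x|\le C\gamma rZ^*$. This gives (5.7) and the second part of (M3).

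If $t=|y_k|/2^{m_0}$ lies in $(1,2)$, then

$$
-G_x(\hat w_k)=|y_k|\,\psi(t)\sin t\ge0 .
$$

This event contributes at least $cr$ to $-\mathbb EG_x(\hat w_k)$, by continuity and compactness in $r/2^{m_0}\in[1,2]$. The constant $c$ does not depend on $J$.

Another shell $m$ contributes only if $m\equiv m_0\pmod J$, which forces $|S_k|\notin I_J$. By (5.9), these shells contribute at most $Cr\,\mathbb E[|S_k|;\,|S_k|\notin I_J]$ in absolute value. This is less than $cr/2$ for large $J$. Finally, replacing $\hat w_k$ by $w_k^0$ costs at most $C\gamma r$. So (M3) follows from (5.8).

**Case 3: $\varepsilon=\gamma r$.** Take $\sigma=(0,1,0)$. Then (M2) and (5.7) are immediate, and (5.8) gives the second part of (M3). Here $\hat w_k=(x,y_k,0)$. Put

$$
b(x,y)=\nabla_vG(x,y,0)=\sum_m2^me^{ix/2^m}a(y/2^m)\,\mathbf e_m .
$$

Then $\|b\|\le|y|$ and $\|\partial_xb\|\le1$. Since $G_x$ vanishes on $\{v=0\}$, we have $G_x(\hat w_k)=0$ and $\nabla G_x(\hat w_k)=(0,0,\partial_xb(x,y_k))$ almost surely for $k\ge1$.

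Let $h=w_k^0-\hat w_k$. Use (5.9) with $j=3$ if $\|h\|\le|y_k|/2$, and the Lipschitz property of $G_x$ otherwise. This gives

$$
|G_x(w_k^0)-\langle\nabla G_x(\hat w_k),h\rangle|\le C\|h\|\min\{1,\|h\|/|y_k|\}\le C\|h\|^{3/2}|y_k|^{-1/2}.
$$

The mean of the right side is at most $C\gamma^{3/2}r$, by (5.8), Hölder's inequality and $\mathbb E|S_k|^{-3/4}<\infty$. Again by (5.8), the $v$-component of $h$ is

$$
-\gamma\sum_{j<k}\nabla_vF_0(w_j^0)=-\gamma\kappa\sum_{1\le j<k}b(x,y_j)+O\big(\gamma^2r(Z^*)^2\big).
$$

Therefore

$$
\mathbb Ex_K^0-x=\gamma^2\kappa^2\sum_{1\le j<k<K}Q_{jk}+O(\gamma^{5/2}r),\qquad Q_{jk}=\mathbb E\langle\partial_xb(x,y_k),b(x,y_j)\rangle .
$$

The sum is nonempty because $K\ge3$. It remains to show that $Q_{jk}\ge cr$.

Suppose that $y_j=2^ms$ and $y_k=2^mt$ both lie in shell $m$. The inner product then equals

$$
2^m\operatorname{sgn}(st)\,\psi(|s|)\psi(|t|)\sin(|t|-|s|).
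$$

Let $f$ and $\tilde f$ be the centered Gaussian densities of the independent variables $y_j/2^m$ and $(y_k-y_j)/2^m$. Sum over the signs of $s$ and $t$, and pair $(s,t)$ with $(t,s)$. The contribution of shell $m$ to $Q_{jk}$ becomes

$$
2^{m+1}\iint_{0<s<t}\psi(s)\psi(t)\sin(t-s)\,[f(s)-f(t)]\,[\tilde f(t-s)-\tilde f(t+s)]\,ds\,dt .
$$

Every factor is positive wherever $\psi(s)\psi(t)>0$. So each shell contributes a positive amount. By compactness, shell $m_0$ contributes at least $cr$, with $c$ independent of $J$.

If $y_j$ and $y_k$ lie in different shells, the inner product vanishes unless the indices agree modulo $J$. In that case $|S_k/S_j|\notin I_J$. These events contribute at most $r\,\mathbb E[|S_j|;\,|S_k/S_j|\notin I_J]$ in absolute value. By dominated convergence this is less than $cr/2$ for large $J$. ∎

### 5.4 Proofs of Theorems 3.1(b) and 3.3

We first show that a motor keeps working on a slope and with finitely many learners. Write $\widetilde w_n=(\widetilde x_n,\widetilde q_n)$. The parameters are either fixed or form a schedule.

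**Lemma 5.3.** *For each motor of Lemma 5.2 there are constants $\kappa,\lambda,\gamma_0,c_0,c_2\in(0,1]$ and $A,\theta>0$ with the following properties. If $|u'|,|u''|\le\lambda$, then $F_u\ge u+\frac14\|q\|^2$. Moreover, put*

$$
Y_n=\widetilde x_n-A\phi_n,\qquad\phi_n=\big(\|\widetilde q_n\|^2+\theta^2\varepsilon_n^2\big)^{1/2}.
$$

*In every round with $\gamma_n\le\gamma_0$ and $\nu_n\le c_0\gamma_n\varepsilon_n^2$,*

$$
\mathbb E_n\|\widetilde q_{n+1}\|^2\le(1-\gamma_n)\|\widetilde q_n\|^2+C\nu_n, \tag{5.10}
$$

$$
\mathbb E_nY_{n+1}\ge Y_n+\gamma_n\big(c_2\varepsilon_n-2Ku'(\widetilde x_n)_+\big),\qquad\mathbb E_n(Y_{n+1}-\mathbb E_nY_{n+1})^2\le C\nu_n. \tag{5.11}
$$

*Proof.* Let $w_k=(x_k,q_k)$ start at $(x,q)$. All trajectories below use the same $Z_k$. By (M1) and (M2), each local step is a Lipschitz map with constant $C(1+|Z_{k+1}|)$, and this constant is independent of the past.

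*The transverse coordinates.* Let $w_k'$ start at $(x,0)$ with the same $u$. Then $\mathbb E\|w_k-w_k'\|\le C\|q\|$. Changing the signs of all the $Z_k$ maps $w_k'$ to $\mathsf Rw_k'$, so $\mathbb E\nabla_qG(w_k')=0$. Thus $\|\mathbb E\nabla_qG(w_k)\|\le C\|q\|$, and

$$
\|\mathbb Eq_{k+1}\|\le(1-\gamma)\|\mathbb Eq_k\|+C\kappa\gamma\|q\|.
$$

Fix $\kappa$ so small that $CK\kappa\le\frac12$ and $\kappa|G|\le\frac14\|q\|^2$. Since $K\ge2$, for $\gamma\le\frac12$ we get

$$
\|\mathbb Eq_K\|\le\big((1-\gamma)^2+\gamma/2\big)\|q\|\le(1-\gamma)\|q\|.
$$

With (5.2) this proves (5.10).

*The coordinate along the axis.* By (M3), $\mathbb E|u'(x_k^0)-u'(x)|\le C\lambda\varepsilon$. The gradients of $F_u$ and $F_0$ differ only by $u'$ in the first coordinate. So induction gives

$$
\mathbb E\|w_k-w_k^0\|\le C(\|q\|+\gamma|u'(x)|+\gamma\varepsilon).
$$

Also,

$$
\mathbb Ex_K-\mathbb Ex_K^0=-\gamma\sum_{k<K}\mathbb E\big[u'(x_k^0)+\partial_xF_u(w_k)-\partial_xF_u(w_k^0)\big].
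$$

Combining these facts with (M3),

$$
\mathbb Ex_K-x\ge\gamma\big[c\varepsilon-Ku'(x)-C(\lambda\varepsilon+\gamma\varepsilon+\gamma|u'(x)|+\|q\|)\big].
$$

For small $\lambda$ and $\gamma_0$, there are therefore $c_1\in(0,1]$ and $C_1>0$ with

$$
\mathbb Ex_K-x\ge\gamma\big(c_1\varepsilon-2Ku'(x)_+-C_1\|q\|\big). \tag{5.12}
$$

*Combining the two.* We use concavity of the square root, (5.10), $\varepsilon_{n+1}\le\varepsilon_n$, and $\|\widetilde q_n\|^2/\phi_n\ge\|\widetilde q_n\|-\theta\varepsilon_n$. They give

$$
\mathbb E_n\phi_{n+1}\le\phi_n+\frac{C\nu_n-\gamma_n\|\widetilde q_n\|^2}{2\phi_n}\le\phi_n-\frac{\gamma_n}2\big(\|\widetilde q_n\|-\theta\varepsilon_n\big)+\frac{C\nu_n}{\theta\varepsilon_n}.
$$

Take $A=2C_1$, which cancels the term $\|q\|$ in (5.12). Then take $\theta=c_1/(4C_1)$ and $c_0$ small. This gives the first part of (5.11) with $c_2=c_1/2$. The second part follows from (5.2), because $Y_{n+1}$ is a $(1+A)$-Lipschitz function of $\widetilde w_{n+1}$. ∎

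**Proof of Theorem 3.1(b).** Start at the origin and take $u(x)=\beta\varepsilon\sqrt{1+x^2}$, where $\beta=\min\{\lambda,c_2/(4K)\}$. Then $F_u$ is coercive. By (5.11),

$$
\mathbb EY_{N+1}\ge\tfrac12c_2N\gamma\varepsilon-A\theta\varepsilon .
$$

Since $F_u(\widetilde w_{N+1})\ge\beta\varepsilon Y_{N+1}$ and $F_u(0)=\beta\varepsilon$, the claim follows for small $\gamma_0$. ∎

**Proof of Theorem 3.3.** Start at the origin, and choose $n_0$ so that (5.10) and (5.11) hold for all $n\ge n_0$. For every $u$ allowed in Lemma 5.3, we have $\|\nabla F_u(w)\|\le C(1+\|q\|)$, and $\sigma$ is bounded. So $\mathbb EY_{n_0}^2$ is bounded uniformly in $u$. By (5.11), the martingale

$$
\mathcal M_n=Y_{n_0}+\sum_{j=n_0}^{n-1}(Y_{j+1}-\mathbb E_jY_{j+1})
$$

is bounded in $L^2$, uniformly in $u$. By Doob's maximal inequality there is $\Lambda$, independent of $u$, such that the event $\mathcal E=\{\inf_n\mathcal M_n\ge-\Lambda\}$ has probability at least $1-\delta$.

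*The slope.* For $n\ge n_0$ put

$$
X_n=-\Lambda+\frac{c_2}2\sum_{j=n_0}^{n-1}\gamma_j\varepsilon_j,\qquad s(x)=\frac{c_2\varepsilon_n}{4K}\quad\text{for }x\in[X_n,X_{n+1}).
$$

Since $\varepsilon_n\le1$ and $\sum\gamma_n\varepsilon_n^2=\infty$, we have $X_n\to\infty$. The function $s$ is nonincreasing, takes values in $(0,1]$, and satisfies

$$
\int_{-\Lambda}^\infty s=\frac{c_2^2}{8K}\sum_{n\ge n_0}\gamma_n\varepsilon_n^2=\infty .
$$

Choose points $a_1>-\Lambda$ and $a_{j+1}>a_j+2$ with $\int_{a_j+2}^{a_{j+1}}s\ge3$. Let $s_1=-1$ on $(-\infty,-\Lambda)$ and on each $[a_j,a_j+2]$, and let $s_1=s$ elsewhere. A primitive of $s_1$ tends to $+\infty$ in both directions.

Fix a smooth probability density $\omega$ compactly supported in $(0,1)$. Define $u$ by $u(0)=0$ and

$$
u'(x)=\lambda'\int_0^1s_1(x+t)\,\omega(t)\,dt,
$$

where $\lambda'\in(0,\lambda]$ is small enough that $|u''|\le\lambda$. Then $u$ is coercive and has bounded derivatives of every positive order. Moreover, $u'\le s$ on $[-\Lambda,\infty)$, and $u'=-\lambda'$ on each $[a_j,a_j+1]$.

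*The loss diverges.* We claim that $\widetilde x_n\ge X_n$ on $\mathcal E$ for all $n\ge n_0$. Suppose this holds for $n_0\le j<n$. Then $u'(\widetilde x_j)_+\le s(X_j)=c_2\varepsilon_j/(4K)$ for those $j$, and (5.11) gives

$$
\widetilde x_n\ge Y_n\ge\mathcal M_n+\frac{c_2}2\sum_{j=n_0}^{n-1}\gamma_j\varepsilon_j\ge X_n .
$$

The claim follows by induction. Hence $F_u(\widetilde w_n)\ge u(\widetilde x_n)\to\infty$ on $\mathcal E$.

*The gradient does not tend to zero.* By (5.10), the Robbins–Siegmund theorem and $\sum\gamma_n=\infty$, we have $\widetilde q_n\to0$ almost surely. Then $D_n(\widetilde w_n)$ is bounded by (5.1), and $\zeta_n\to0$ because $\sum\nu_n<\infty$. So $\widetilde x_{n+1}-\widetilde x_n\to0$. Almost surely on $\mathcal E$, the sequence $\widetilde x_n$ therefore visits $[a_j,a_j+1]$ for every large $j$. Along these visits, $\partial_xF_u(\widetilde w_n)\to-\lambda'$.

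*A single oracle.* In cases 2 and 3, $\sigma$ does not depend on $r$, and the proof is complete. In case 1 we remove this dependence with one more coordinate $\tau$. Start it at $1$, give it no noise, and add $\tau^2/(4\gamma_1)$ to the objective.

Each local step multiplies $\tau$ by $1-\gamma_n/(2\gamma_1)\in(0,1)$. So the queries of round $n$ have $\tau\in(\widetilde\tau_{n+1},\widetilde\tau_n]$, and these intervals are deterministic and disjoint. On the $n$-th interval use the field $\sigma$ belonging to $r_n$, and elsewhere use $\sigma=0$. This defines one oracle that satisfies Assumptions 3 and 4, and it produces the iterates analyzed above. ∎
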